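# Rank-Optimal Distance Metric Learning by Adaptive Sampling and Rank-One Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance metric learning (DML) fits a $d\times d$ positive semi-definite (PSD) matrix to $N$ triplet constraints. Qian, Jin, Yi, Zhang and Zhu showed that stochastic gradient descent (SGD) keeps its loss guarantee when many projections onto the PSD cone are skipped. Their method and its accelerated successors still maintain a full matrix. Under the same assumptions, we prove a sharper loss bound for an algorithm that only builds a thin factor of the metric. For a fixed loss function and fixed norm bounds, it reaches excess loss $O(N^{-1/2})$ with rank $\tilde O(N^{1/4})$ in time $\tilde O(dN^{5/4})$. The best earlier time bound we know is $\tilde O(Nd\min\{d,N\})$. The optimal metric may have full rank, and no condition is placed on the spectrum of the data. We prove that the rank is optimal up to logarithmic factors. The output is exactly PSD but may exceed the Frobenius radius of the comparator. We show that this is unavoidable at such a rank and that the output still generalizes.

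## 1 Introduction

A triplet constraint $(x_i,x_j,x_k)$ asks that $x_i$ be closer to $x_j$ than to $x_k$. DML looks for a Mahalanobis distance that respects most such constraints, for use in nearest neighbor classification or retrieval. The distance is described by a PSD matrix $M$. If $M=WW^\top$, using it amounts to embedding each point as $W^\top x$, so the rank of $M$ determines the cost of using the metric.

Training is expensive for two reasons. A gradient step touches $d^2$ entries, and restoring the PSD property afterwards takes an eigendecomposition.

Qian et al. [1] addressed the second cost with a smooth loss, mini-batches and adaptive sampling. Their adaptive method, AS-SGD, makes a number of projections proportional to its cumulative loss. This is linear in $N$ when the optimal loss is a constant. Accelerated mini-batch methods [2, 3, 4] reduce the count to $O(N^{1/4})$, but each update remains a full matrix operation.

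We replace these full updates by $\tilde O(N^{1/4})$ *rank-one exchanges*, together with cheaper updates inside small subspaces. An exchange adds $ww^\top$ to the metric and removes $uu^\top$, where $u$ and $w$ agree on the leading $k$ principal directions of the data. The curvature of the loss along this direction is $k$ times smaller than along a general rank-one direction. As a result, about $k$ exchanges do the work of $k^2$ Frank–Wolfe steps. Our main technical result is that, unless the metric is nearly optimal or a cheaper update applies, a useful exchange exists and can be found with polylogarithmically many passes over the data. We also prove a generalization bound and a matching lower bound on the rank.

Section 2 discusses earlier work. Section 3 gives the algorithm and its guarantees, Section 4 compares costs, and Section 5 concludes. Proofs are in the appendix.

## 2 Related Work

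Besides mini-batching, projections can be saved through strong convexity [5], Moreau smoothing [6], or a penalty that requires an extreme eigenvector at each step [7]. One can also maintain an eigendecomposition under rank-one changes, at cost $\tilde O(d^2)$ per change [8]. All these methods work with full matrices. Dual random projection [9] avoids the quadratic cost per iteration, but it approximates the solution of the problem without the PSD constraint and projects only at the end.

Frank–Wolfe methods produce low-rank solutions. On PSD matrices of unit trace they reach error $\epsilon$ with rank $O(1/\epsilon)$, which is optimal for general smooth objectives [10, 11]. Our comparator is bounded only in Frobenius norm, so its trace can grow as $\sqrt d$. Faster rates are known under growth or complementarity conditions [12, 13, 14], while black-box methods based on weak proximal oracles cannot be accelerated [15]. We obtain rank $\tilde O(\epsilon^{-1/2})$ without such conditions, by using the fact that each triplet contributes a matrix of rank two.

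Several ingredients are borrowed. Sampling triplets by the derivative of the loss comes from [1]. Our outer loop is a damped Newton method for losses with stable Hessians [16, 17]. Randomized pairwise steps on PSD matrices appear in [13], and log-determinant penalties in DML appear in [18]. Treating a leading subspace exactly and sampling the remainder is the idea behind Hutch++ [19]. We apply rational filters through stochastic solvers for asymmetric systems, following [20]. The new parts are the exchange step, its potential, and the eigenvalue count showing that it makes progress.

## 3 Low-Rank DML by Adaptive Sampling and Rank-One Exchanges

After fixing notation, we describe an outer loop that reduces DML to quadratic problems and an inner loop that solves them. The guarantees follow.

### 3.1 DML with Triplet Constraints

For the $t$-th triplet, put
$$A_t=(x_i^t-x_k^t)(x_i^t-x_k^t)^\top-(x_i^t-x_j^t)(x_i^t-x_j^t)^\top .$$
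As in [1], assume $\|A_t\|_F\le A$ and define
$$\mathcal L(M)=\frac1N\sum_{t=1}^N\ell(\langle M,A_t\rangle),\qquad \ell(v)=\frac1L\log\big(1+e^{-L(v-1)}\big).$$
Let $M_*$ minimize $\mathcal L$ over $\Omega=\{M\succeq0:\|M\|_F\le R\}$, and write $\mathcal L_*=\mathcal L(M_*)$.

For step size $\eta$ and $\gamma=3\eta LA^2<1$, Theorem 2 of [1] states that, with high probability, AS-SGD achieves
$$\mathcal L(\bar M)\le\frac{\mathcal L_*}{1-\gamma}+\frac{C_2}{(1-\gamma)N}\Big(\frac{R^2}{\eta}+\eta+1\Big).\tag{1}$$
Here $C_2$ depends on $A$ and $R$, and logarithmically on the confidence level. The number of projections is at most $\frac32L\sum_t\ell(\langle M_t,A_t\rangle)$ plus a logarithmic term. The mini-batch theorem of [1] has the same leading term as (1).

**Proposition 1.** *The loss satisfies $0<-\ell'\le L\ell$, $\;0<\ell''\le L|\ell'|$ and $|\ell'''|\le L\ell''$.*

Indeed, with $\sigma=-\ell'\in(0,1)$ we have $L\ell=-\log(1-\sigma)$, $\ell''=L\sigma(1-\sigma)$ and $\ell'''=L(2\sigma-1)\ell''$.

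Put $B=\max\{1,LAR\}$. In the algorithms and proofs we divide $A_t$ by $A$ and $M$ by $R$. The loss becomes $\varphi(v)=\ell(ARv)$, which satisfies Proposition 1 with $B$ in place of $L$. Each $A_t$ has at most one positive and one negative eigenvalue, so in $O(d)$ time we can write
$$A_t=x_t^+x_t^{+\top}-x_t^-x_t^{-\top},\qquad |x_t^\pm|\le1 .$$
Let $\mathcal X$ be the list of these $2N$ vectors.

The inputs are $\gamma,\zeta,\delta\in(0,1/2]$. For a sufficiently large universal constant $C_0$, set
$$\varepsilon=\frac\gamma B,\quad \Lambda=\Big\lceil C_0\log\frac{Nd}{\varepsilon\zeta\delta}\Big\rceil,\quad J=\Big\lceil\log_2\frac{4\Lambda}\varepsilon\Big\rceil,\quad k=\lceil\Lambda^22^{J/2}\rceil,$$
$$\rho=\Lambda^7,\quad b=\lceil\Lambda^{20}/\varepsilon\rceil,\quad \theta=\frac1{16\rho B},\quad T=\lceil2\Lambda/\theta\rceil .$$
The notation $\tilde O$ hides powers of $\Lambda$, so $k=\tilde O(\sqrt{B/\gamma})$. Time counts exact real operations and random draws. We use classical matrix multiplication and charge $O(n^3)$ for an eigendecomposition of order $n$.

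### 3.2 Adaptive Sampling of a Quadratic Model

Given the current metric $M$, let $m_t=\langle M,A_t\rangle$ and define
$$\pi_t=\frac{|\varphi'(m_t)|}{\sum_{t'}|\varphi'(m_{t'})|},\qquad \kappa_t=\frac{\varphi''(m_t)}{4\rho B|\varphi'(m_t)|}\le\frac1{4\rho},\qquad G_0=-\sum_t\pi_tA_t .$$
Draw $b$ independent indices from $\pi$, and let $\hat\pi$ be their empirical distribution. Write $\|D\|_\pi^2=\sum_t\pi_t\kappa_t\langle D,A_t\rangle^2$, and define $\|D\|_{\hat\pi}$ in the same way. The model is
$$f(Z)=\langle G_0,Z-M\rangle+\tfrac12\|Z-M\|_{\hat\pi}^2 .$$
Matrices such as $M$, $Z$ and $G_0$ are stored as sums of rank-one terms.

> **Algorithm 1: Exchange-based DML (EX-DML)**
> 1. Set $M=0$.
> 2. Repeat $T$ times: draw the model $f$, obtain $Z$ from Algorithm 2, and set $M\leftarrow(1-\theta)M+\theta Z$.
> 3. Return $\bar M=RM$ in factored form.

### 3.3 Minimizing the Model by Rank-One Exchanges

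Let $\nu$ be the distribution on $\mathcal X$ that gives mass $(\pi_t+\hat\pi_t)/4$ to each of $x_t^\pm$. Put $S=\mathbb E_\nu[xx^\top]$, so that $\operatorname{tr}S\le1$.

In time $O(Ndk)$, Frequent Directions [21] computes a factored matrix $S'$ of rank at most $k$ with $0\preceq S-S'\preceq(2\operatorname{tr}S/k)I$. Let $V$ have $r=\min\{k,d\}$ orthonormal columns whose span contains the range of $S'$. Then
$$z^\top Sz\le2|z|^2/k\qquad\text{whenever }V^\top z=0.\tag{2}$$

The inner loop runs in stages, each with a tolerance $\Delta$. Put $\mu=\Delta/k$ and $\lambda_j=\Delta2^{-j}$ for $j=0,\dots,J$. A stage maintains
$$Z=C+\sum_{j=0}^JW_jW_j^\top,\qquad C\succeq0,\quad W_j\in\mathbb R^{d\times r},\quad V^\top W_j\text{ invertible},$$
and decreases the potential
$$\Phi=f(Z)+\sum_{j=0}^J\Psi_j,\qquad \Psi_j=\lambda_j\|W_j\|_F^2-\mu\log\det\Big(\frac{\lambda_j}\mu V^\top W_jW_j^\top V\Big).$$
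Let $G=\nabla f(Z)$. When $j$ is fixed, we write $W=W_j$, $\lambda=\lambda_j$ and $s=4^j$. There are three kinds of update.

**Shrinking.** This applies if $\langle G,Z\rangle>3(J+1)\Delta$. With $\tau=\Delta/\rho$, multiply $C$ by $1-\tau$ and every $W_j$ by $\sqrt{1-\tau}$.

**Centering.** Put $X=W^\top W$, $Q=WX^{-1/2}$ and
$$Y=\tfrac\mu2X^{-1}-Q^\top(G+\lambda I)Q .$$
Let $Y_+$ be the PSD part of this $r\times r$ matrix. Centering applies if $\|Y_+\|_F>\Delta/16$ for some $j$. For that $j$, set
$$D=\frac{Y_+}{\|Y_+\|_F},\qquad \tau=\min\Big\{\frac\Delta{16},\frac1{\operatorname{tr}(X^{-1}D)}\Big\},\qquad W\leftarrow Q(X+\tau D)^{1/2}.$$

**Exchange.** Split any $w\in\mathbb R^d$ as
$$w=u+z,\qquad u=W\alpha,\qquad \alpha=(V^\top W)^{-1}V^\top w,$$
so that $V^\top z=0$. Define two quadratic forms in $w$, which we identify with their symmetric matrices:
$$\Gamma(w)=\lambda^{-1}\big[u^\top(G+\lambda I)u-w^\top(G+\lambda I)w\big]+\tfrac12|z|^2,$$
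$$P(w)=|z|^2+|u|^2+s\,(z^\top Sz+u^\top Su)+\tfrac\mu\lambda|\alpha|^2 .$$
Call $w\ne0$ *acceptable at scale $j$* if
$$\Gamma(w)\ge\frac{P(w)}{160},\qquad \max\{(x^\top u)^2,(x^\top z)^2\}\le\frac{\Lambda^3P(w)}s\quad\text{for all }x\in\mathcal X.\tag{3}$$
Given such a vector, rescale it so that $P(w)=\mu/(2\lambda)$. Then $|\alpha|^2\le1/2$, and we set
$$W\leftarrow W+z\alpha^\top,\qquad C\leftarrow C+(1-|\alpha|^2)zz^\top .$$
This adds $ww^\top-uu^\top$ to $Z$ and leaves $V^\top W$ unchanged.

The *search* for an acceptable vector runs over all $j$ and all grid values $\omega=\frac1{40}(1+\Lambda^{-1/2})^i\le k^4$, $i=0,1,\dots$. For each pair it tests (3) on $20\Lambda$ independent candidates
$$w=\big(I+(\omega^{-1}P^{-1}\Gamma-I)^2\big)^{-\Lambda}w_0,\qquad w_0\sim\mathcal N(0,P^{-1}),\tag{4}$$
computed approximately as described in Appendix B.

> **Algorithm 2: Rank-one exchange solver**
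> 1. Compute $V$ and set $Z=0$.
> 2. For $\Delta=1,\frac12,\dots,2^{-J}$, run the following stage.
>    - Set $C\leftarrow Z$, and then $W_j\leftarrow\sqrt\mu\,V$ for all $j$.
>    - While $\Phi$ has fallen by less than $\Lambda^2\Delta$ since this initialization: shrink if applicable; otherwise center if applicable; otherwise search and make one exchange. If the search finds no acceptable vector, end the stage.
> 3. Return $Z$.

### 3.4 Theoretical Guarantees

The main theorem bounds the loss, the rank, the number of updates and the running time.

**Theorem 1.** *Assume $\|A_t\|_F\le A$ for all $t$, and let $\gamma,\zeta,\delta\in(0,1/2]$. EX-DML returns $\bar M=\bar W\bar W^\top$ such that, with probability at least $1-\delta$,*
$$\mathcal L(\bar M)\le\frac{\mathcal L_*}{1-\gamma}+\zeta\,\ell(0).\tag{5}$$
*In every run, $\bar W$ has $\tilde O(B^{3/2}\gamma^{-1/2})$ columns, the number of updates of all three kinds is $\tilde O(B^2/\gamma)$, and every eigendecomposition has order $\tilde O(\sqrt{B/\gamma})$. The running time is*
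$$\tilde O\Big(B^{3/2}\gamma^{-1/2}\,d\,\big(N+B^2/\gamma^2\big)\Big).$$

**Remark 1.** The leading term of (5) is that of (1). The additive term in (5) can be made smaller than any fixed power of $1/N$, because $\zeta$ enters the costs only through $\Lambda$.

To compare costs, suppose $LAR\ge1$ and put $U=B^2+NL\mathcal L_*$. Ignoring $C_2$, the bound (1) is best at $\gamma\asymp B/\sqrt U$, where the bound on the projections of AS-SGD is of order $U$. For the same $\gamma$, EX-DML has rank $\tilde O(BU^{1/4})$ and takes time $\tilde O(BU^{1/4}d(N+U))$.

For fixed $L,A,R$, the choice $\gamma=\zeta=1/(2\sqrt N)$ gives excess loss $O(N^{-1/2})$, rank $\tilde O(N^{1/4})$ and time $\tilde O(dN^{5/4})$.

Unlike AS-SGD, our algorithm makes several passes and does not ensure $\|\bar M\|_F\le R$. The statistical purpose of that constraint is to prevent overfitting, and the next theorem provides this guarantee directly.

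**Theorem 2.** *Suppose the triplets are i.i.d. and $\|A_t\|_F\le A$ almost surely. Let $\mathcal E(M)$ be the expected loss on a fresh triplet. With probability at least $1-\delta$,*
$$\mathcal E(\bar M)\le(1+\gamma)\mathcal L(\bar M)+\tilde O\Big(\frac{ARB+\ell(0)}{\gamma N}\Big).$$

The last theorem shows that the rank cannot be lowered, and that attaining it requires leaving $\Omega$.

**Theorem 3.** *Let $L=A=R=1$ and $1\le n\le d$.*

*(a) For every $N\ge2n^2$, there are $N$ triplets on which every PSD matrix $M$ of rank at most $n/2$ has $\mathcal L(M)\ge\mathcal L_*+1/(160n^2)$.*

*(b) For every $N\ge n$, there are $N$ triplets on which every $M\in\Omega$ of rank at most $n/4$ has $\mathcal L(M)\ge\mathcal L_*+1/(8\sqrt n)$.*

**Remark 2.** By (a), excess loss $O(N^{-1/2})$ requires rank of order at least $\min\{d,N^{1/4}\}$ in the worst case, whatever the algorithm. Theorem 1 matches this up to logarithmic factors. By (b), a method whose output stays in $\Omega$, including both methods analyzed in [1], needs rank of order $\min\{d,N\}$.

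## 4 Comparison with State-of-the-art Methods

The comparison is theoretical, and we report no experiments. The table gives worst-case upper bounds for excess loss $N^{-1/2}$, with $L,A,R$ fixed, $N^{1/4}\ll d\le N$, and logarithmic factors omitted.

| Method | Full eigendecompositions | Time | Rank |
|---|---|---|---|
| AS-SGD [1] | $N$ | $Nd^3$ | $d$ |
| Mini-batch SGD [3] | $N^{1/2}$ | $Nd^2+N^{1/2}d^3$ | $d$ |
| Accelerated mini-batch SGD [2] | $N^{1/4}$ | $Nd^2+N^{1/4}d^3$ | $d$ |
| SGD implemented with [8] | one, updated $N$ times | $Nd^2$ | $d$ |
| **EX-DML** | **none** | $N^{5/4}d$ | $N^{1/4}$ (optimal) |

Up to logarithmic factors, training with EX-DML costs as much as multiplying the training vectors by one dense embedding of the smallest possible worst-case dimension. At $d=N$, the time falls from $N^3$ to $N^{9/4}$. This is also below the best known cost of one dense product by fast matrix multiplication. For $d\le N^{1/4}$, the earlier bound $Nd^2$ is already at least as good as ours.

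## 5 Conclusion

Rank-one exchanges give a sharper loss bound than AS-SGD while working only with thin factors. For fixed $L,A,R$, the learned metric has optimal rank up to logarithmic factors. The powers of $\Lambda$ in our analysis are large and have not been optimized. We have not shown that the dependence on $B$ or the running time is optimal, and we leave open whether one pass suffices.

## Appendix

Taking $C_0$ large makes $\Lambda$ exceed any fixed constant and any fixed multiple of $\log(NdkbT/\delta)$. We use this throughout. In particular, $J+1\le\Lambda/10$. In every stage and at every scale,
$$k^2\ge\frac{\Lambda^4}\Delta,\qquad \max\Big\{s,\ \frac1\lambda,\ \frac1{\lambda^2s}\Big\}\le k^4,\qquad \frac1{\lambda s}\le k^2.\tag{6}$$

Let $\mathcal K$ be the convex hull of the Frobenius unit ball of symmetric matrices and all matrices $\pm vv^\top$ for which some $j\in\{0,\dots,J\}$ satisfies
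$$|v|^2\le2^j,\qquad \max_{x\in\mathcal X}(x^\top v)^2\le2^{-j}.\tag{7}$$
Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. Then $|\langle D,A_t\rangle|\le\|D\|_{\mathcal K}\le\|D\|_F$.

### A. Progress of the updates

**Lemma 1.** *Suppose $\|Z\|_{\mathcal K}\le\rho$.*

1. *Shrinking decreases $\Phi$ by at least $\Delta^2/(2\rho)$ and does not increase $\|Z\|_{\mathcal K}$.*
2. *Centering decreases $\Phi$ by at least $\tau\Delta/32$, and also by at least $\min\{\Delta^2/512,\mu/6\}$. It increases $\|Z\|_{\mathcal K}$ by at most $\tau$.*
3. *An exchange decreases $\Phi$ by at least $\mu/640$ and increases $\|Z\|_{\mathcal K}$ by at most $4\Lambda^3/k$.*

*Proof.* (1) We have $\|Z\|_{\hat\pi}^2\le\rho/4$, so $f$ changes by at most $-3(J+1)\Delta\tau+\tau^2\rho/8$. Each $\Psi_j$ increases by at most $-\mu r\log(1-\tau)\le2\Delta\tau$. The total change is at most $-\Delta\tau/2$.

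(2) The change in $Z$ is $\tau QDQ^\top$, which has Frobenius norm $\tau$. The eigenvalues of $\tau X^{-1/2}DX^{-1/2}$ lie in $[0,1]$, where $\log(1+v)\ge2v/3$. Hence the log-determinant increases by at least $\frac23\tau\operatorname{tr}(X^{-1}D)$. The change in $\Phi$ is therefore at most
$$-\tau\langle Y,D\rangle+\frac{\tau^2}2-\frac\mu6\tau\operatorname{tr}(X^{-1}D)\le-\frac{\tau\Delta}{32}-\frac\mu6\tau\operatorname{tr}(X^{-1}D).$$
Either $\tau=\Delta/16$ or $\tau\operatorname{tr}(X^{-1}D)=1$, which gives the claim.

(3) Put $D=ww^\top-uu^\top$. The determinant does not change, and $\|W\|_F^2$ increases by
$$2u^\top z+|\alpha|^2|z|^2\le|w|^2-|u|^2-\tfrac12|z|^2 .$$
So $\Phi$ changes by at most $-\lambda\Gamma(w)+\frac12\|D\|_{\hat\pi}^2$, and $\lambda\Gamma(w)\ge\mu/320$.

We have $x^\top Dx=(x^\top z)\,x^\top(2u+z)$ and $P(w)=\sqrt s/(2k)$. By (2), (3) and (6),
$$\|D\|_{\hat\pi}^2\le8\,\mathbb E_\nu(x^\top Dx)^2\le\frac{72\Lambda^3P(w)}s\,z^\top Sz\le\frac{144\Lambda^3P(w)^2}{sk}=\frac{36\Lambda^3}{k^3}\le\frac{36\mu}\Lambda .$$
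This proves the decrease. For $v\in\{u,w\}$ we have $|v|^2\le2P(w)=2^j/k$, and (3) gives $(x^\top v)^2\le2\Lambda^32^{-j}/k$ on $\mathcal X$. Thus $\|vv^\top\|_{\mathcal K}\le2\Lambda^3/k$. ∎

**Lemma 2.** *In every run, $M$ and $Z$ are PSD and lie in $\rho\mathcal K$. Each stage has $\tilde O(k^2)$ updates and $\tilde O(k)$ searches.*

*Proof.* Each update preserves $C\succeq0$ and the invertibility of $V^\top W_j$. We prove the norm bound by induction over the updates.

Initialization adds $(J+1)\mu VV^\top$ to $Z$. Its Frobenius norm is at most $(J+1)\Delta/\sqrt k\le\Delta$. By Lemma 1, an update increases $\|Z\|_{\mathcal K}$ by at most $2560\Lambda^3/\Delta$ times the decrease in $\Phi$, and never by more than $4\Lambda^3$. Before any update, the decrease so far in the stage is below $\Lambda^2\Delta$.

The increase within a stage is therefore at most $1+2560\Lambda^5+4\Lambda^3\le\Lambda^6$. Over $J+1$ stages it is at most $\rho$. The matrix $M$ is a convex combination of such matrices and $0$.

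The counts follow from Lemma 1 and (6), since every search but the last in a stage leads to an exchange. ∎

By Lemma 2, $|\kappa_t\langle Z-M,A_t\rangle|\le1$. The coefficient of $A_t$ in $G$ thus has absolute value at most $\pi_t+\hat\pi_t$, so
$$G=\mathbb E_\nu[c_x\,xx^\top]\ \text{ with }|c_x|\le4,\qquad \|G\|_F\le2,\qquad \operatorname{tr}|G|\le4.\tag{8}$$

### B. Finding an exchange

**Lemma 3.** *Fix a scale $j$. Suppose centering does not apply and $G$ has at least $s$ eigenvalues at most $-2\lambda$. Then $\Gamma(w)\ge P(w)/40$ on a subspace of dimension greater than $s/4$.*

*Proof.* Start with the span of the corresponding eigenvectors of $G$. On it, $-w^\top(G+\lambda I)w\ge\lambda|w|^2$.

Since $\|Y_+\|_F\le\Delta/16$ and $\lambda^2=\Delta^2/s$, fewer than $s/4$ eigenvalues of $Y$ exceed $\lambda/8$. Require $Q^\top u$ to be orthogonal to their eigenvectors. Since $\operatorname{tr}S\le1$, fewer than $s/4$ eigenvalues of $S$ exceed $4/s$. Require both $u$ and $z$ to be orthogonal to their eigenvectors. These are fewer than $3s/4$ linear conditions on $w$.

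We have $Q^\top u=X^{1/2}\alpha$. On the remaining subspace, therefore,
$$u^\top(G+\lambda I)u=\tfrac\mu2|\alpha|^2-u^\top QYQ^\top u\ge\tfrac\mu2|\alpha|^2-\tfrac\lambda8|u|^2 .$$
Using $|u|^2\le3|w|^2+\frac32|z|^2$, we obtain
$$\Gamma(w)\ge\frac\mu{2\lambda}|\alpha|^2-\frac{|u|^2}8+|w|^2+\frac{|z|^2}2\ge\frac\mu{2\lambda}|\alpha|^2+\frac{|u|^2+|z|^2}8 .$$
On the same subspace, $P(w)\le\frac\mu\lambda|\alpha|^2+5(|u|^2+|z|^2)$. ∎

We evaluate (4) with a stochastic form of the extragradient method [23]. Write $|y|_P^2=y^*Py$.

**Lemma 4.** *Let $H$ be a complex matrix with Hermitian part $P\succeq I$ and $\|H\|\le h$. Let $\hat H$ be an unbiased estimate with $\mathbb E|(\hat H-H)y|^2\le h|y|_P^2$ for all $y$. Given $c$, put $y_*=H^{-1}c$. Using $O(h\Lambda)$ products with independent copies of $\hat H$ and $O(\Lambda)$ products with $H$, one can find $y$ such that $|y-y_*|_P\le e^{-\Lambda}|y_*|_P$ with probability at least $1-e^{-\Lambda}$.*

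*Proof.* Put $\eta=1/(72h)$. Starting from $y=0$, iterate
$$g_1=\hat H_1y-c,\quad y'=y-\eta g_1,\quad g_2=\hat H_2y'-c,\quad y^+=y-\eta g_2 .$$
Expanding squares gives
$$|y^+-y_*|^2=|y-y_*|^2-2\eta\operatorname{Re}\langle g_2,y'-y_*\rangle+\eta^2|g_2-g_1|^2-|y'-y|^2 .$$
The real inner product has expectation $\mathbb E|y'-y_*|_P^2$. Since $\|P\|\le h$,
$$\begin{aligned}\mathbb E|g_2-g_1|^2&\le3\,\mathbb E\big[h^2|y'-y|^2+h|y'|_P^2+h|y|_P^2\big]\\&\le\mathbb E\big[9h^2|y'-y|^2+18h|y'-y_*|_P^2\big]+18h|y_*|_P^2 .\end{aligned}$$
Consequently
$$\mathbb E|y^+-y_*|^2\le\mathbb E|y-y_*|^2-\eta\,\mathbb E|y'-y_*|_P^2+\tfrac\eta4|y_*|_P^2 .$$
Sum over $\lceil4/\eta\rceil$ iterations. The average $\bar y$ of the points $y'$ satisfies $\mathbb E|\bar y-y_*|_P^2\le\frac12|y_*|_P^2$. Repeat the procedure $5\Lambda$ times on the exact residual and apply Markov's inequality. ∎

**Lemma 5.** *Given the products $SW_j$, a search takes time $\tilde O(d(N+k^4))$. If the hypotheses of Lemma 3 hold at some scale, it finds an acceptable vector with probability at least $1-e^{-\Lambda}$.*

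*Proof. Implementation.* Put $K=W^\top(I+sS)W+(\mu/\lambda)I$. Represent $w$ by the coordinates
$$y=(z,K^{1/2}\alpha)\in\ker V^\top\times\mathbb R^r .$$
The distribution in (4) does not depend on the choice of coordinates. For $x\in\mathcal X$, define
$$p_x=((I-VV^\top)x,\,0),\qquad q_x=(0,\,K^{-1/2}W^\top x).$$
Then $p_x^\top y=x^\top z$, $q_x^\top y=x^\top u$ and $|p_x|,|q_x|\le1$. In these coordinates, by (8),
$$P=I+s\,\mathbb E_\nu[p_xp_x^\top],\qquad \Gamma=\Gamma_0-\lambda^{-1}\mathbb E_\nu\big[c_x(p_xp_x^\top+p_xq_x^\top+q_xp_x^\top)\big],\tag{9}$$
where $\Gamma_0$ is the form $-2u^\top z-\frac12|z|^2$ and has norm at most $2$. By (2) and the definition of $K$,
$$\mathbb E_\nu[p_xp_x^\top]\preceq\tfrac2kI,\qquad \mathbb E_\nu[p_xp_x^\top]\preceq\tfrac1sP,\qquad \mathbb E_\nu[q_xq_x^\top]\preceq\tfrac1sI .$$
Together with (6), these give $\|P\|,\|\Gamma\|=O(k^3)$.

Replace the expectations in (9) by one draw from $\nu$. The resulting estimates of $Py$ and $\Gamma y$ have variance at most
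$$O\big(s+1/(\lambda^2s)\big)|y|_P^2=O(k^4)|y|_P^2 .$$
Averaging $k$ draws reduces this to $O(k^3)|y|_P^2$. An averaged product costs $O(dk)$: compute $u$ once, take the $k$ pairs of inner products, form the weighted sums of the sampled vectors, and apply $I-VV^\top$ and $K^{-1/2}W^\top$ to these sums. An exact product costs $O(d(N+k))$.

Since $\omega\ge1/40$, Lemma 4 applies with $h=O(k^3)$ both to $P$ and to $H=P+\mathrm i(\Gamma/\omega-P)$. Each solve costs $\tilde O(d(N+k^4))$.

Formula (9) lets us draw from $\mathcal N(0,P)$ in time $O(d(N+k))$, and one solve with $P$ then gives $w_0$. Each of the $\Lambda$ factors in (4) is the map $y\mapsto\operatorname{Re}(H^{-1}Py)$, which does not increase $|\cdot|_P$. Testing (3) costs $O(d(N+k))$. The grid has at most $\Lambda^{3/2}$ points, so the time bound follows.

*Success probability.* Choose a $P$-orthonormal eigenbasis of $P^{-1}\Gamma$, with eigenvalues $\sigma_i$. By Lemma 3 and the norm bound above, more than $s/4$ of them lie in $[1/40,k^4]$. Hence some grid interval $[\omega,(1+\Lambda^{-1/2})\omega]$ contains $n\ge\max\{1,s/(4\Lambda^{3/2})\}$ of them.

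For this $\omega$, an exact candidate has coordinates $g(\sigma_i)\xi_i$, where $\xi$ is standard Gaussian and
$$g(\sigma)=\big(1+(\sigma/\omega-1)^2\big)^{-\Lambda}.$$
We have $0<g\le1$ everywhere, $g\ge1/e$ on the chosen interval, and $g(\sigma)\le(4/5)^\Lambda$ for $\sigma\le\omega/2$. Consider four events.

- $P(w)\ge n/(2e^2)$. This has probability at least $1/12$, because Paley–Zygmund gives $\Pr(\chi_n^2\ge n/2)\ge1/12$.
- $|\xi|^2\le100d$. This fails with probability at most $1/100$.
- $(x^\top u)^2,(x^\top z)^2\le\Lambda$ for all $x\in\mathcal X$. Each of these linear functionals is bounded by $\sqrt{P(w)}$, so it is Gaussian with variance at most $1$. The event fails with probability at most $8Ne^{-\Lambda/2}$.
- All $\Lambda+1$ solves succeed. This fails with probability at most $(\Lambda+1)e^{-\Lambda}$.

All four hold with probability at least $1/20$. In that case
$$\Gamma(w)-\tfrac\omega2P(w)\ge-O(k^4)(4/5)^{2\Lambda}\cdot100d\ge-e^{-\Lambda/4}.$$
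The computed candidate differs from the exact one by $O(\Lambda\sqrt d\,e^{-\Lambda})$ in $|\cdot|_P$. This changes $P(w)$, $\Gamma(w)$, $(x^\top u)^2$ and $(x^\top z)^2$ by at most $e^{-\Lambda/4}$ each. The computed candidate therefore has $P(w)\ge n/16$, $\Gamma(w)\ge P(w)/160$, and
$$(x^\top u)^2,\ (x^\top z)^2\le2\Lambda\le128\Lambda^{5/2}P(w)/s\le\Lambda^3P(w)/s .$$
So it is acceptable. All $20\Lambda$ trials fail with probability at most $e^{-\Lambda}$. ∎

### C. The guarantee for Algorithm 2

**Lemma 6.** *Algorithm 2 takes time $\tilde O(dk(N+k^4))$ and returns a factor of $Z$ with $\tilde O(k)$ columns. With probability at least $1-e^{-\Lambda/2}$, it achieves $f(Z)\le f(M_*)+\varepsilon/4$.*

*Proof. Accuracy.* By Lemmas 2 and 5 and a union bound, we may assume that every search succeeds whenever the hypotheses of Lemma 3 hold. We show that a stage entered with $f(Z)-f(M_*)\le2\Lambda\Delta$ ends with $f(Z)-f(M_*)\le\Lambda\Delta$. The first stage qualifies, since convexity and (8) give $f(0)-f(M_*)\le2$. The last stage then gives error at most $\Lambda2^{-J}\le\varepsilon/4$.

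Suppose the stage ends because $\Phi$ has fallen by $\Lambda^2\Delta$. Every $\Psi_j$ is nonnegative, because $\|W_j\|_F\ge\|V^\top W_j\|_F$ and $v-\log v\ge0$. Initially
$$\Psi_j=\mu r(\lambda_j-\log\lambda_j)\le(1+2J)\Delta .$$
Initialization moves $Z$ by at most $\Delta$ in Frobenius norm, so it raises $f$ by at most $3\Delta$. At the end of the stage,
$$f(Z)\le\Phi\le f(M_*)+\big(2\Lambda+3+2(J+1)^2-\Lambda^2\big)\Delta\le f(M_*).$$

Otherwise the stage ends with an unsuccessful search, at a point where neither shrinking nor centering applies. Then, for every $j$, fewer than $4^j$ eigenvalues of $G$ are at most $-2\lambda_j$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the absolute values of the negative eigenvalues of $G$. We have $\sigma_i\le2\Delta2^{-j}$ for $i\ge4^j$, and $\sum_i\sigma_i\le4$ by (8). Since $2^{-J}\le\Delta$,
$$\sum_i\sigma_i^2\le\sum_{j<J}3\cdot4^j\cdot\frac{4\Delta^2}{4^j}+4\cdot2\Delta2^{-J}\le12(J+1)\Delta^2 .$$
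Because $M_*\succeq0$ and $\|M_*\|_F\le1$, convexity gives
$$f(Z)-f(M_*)\le\langle G,Z\rangle-\langle G,M_*\rangle\le3(J+1)\Delta+\sqrt{12(J+1)}\,\Delta\le\Lambda\Delta .$$

*Cost.* Each stage adds $(J+1)r$ columns at initialization and one per exchange. There are thus $\tilde O(k)$ columns in total.

Maintain $G_0W_j$, $SW_j$ and $\langle G_0,C\rangle$. Initializing these costs $\tilde O(Ndk)$. Updating them costs $O(d(N+k))$ after an exchange. It costs $\tilde O(dk^2)$ after shrinking or centering, which multiply $W_j$ on the right by an $r\times r$ matrix.

The difference $G-G_0$ involves only $b=\tilde O(k^2)$ triplets. Hence $\Phi$, $\langle G,Z\rangle$ and all the matrices $Y_+$ can be computed in time $\tilde O(dk^3)$ per update. By Lemmas 2 and 5, the total time is
$$\tilde O\big(k^2\cdot dk^3+k\cdot d(N+k^4)\big).\qquad∎$$

### D. Proof of Theorem 1

We use the following consequence of Theorem 1 of Srebro, Sridharan and Tewari [22]. Consider a class of real predictors with worst-case Rademacher complexity $\mathfrak R_n$ on $n$ points. Let the loss be nonnegative, have a $\beta$-Lipschitz derivative in the prediction, and be at most $c$ on the class. For $a\in(0,1]$, with probability at least $1-e^{-\Lambda}$ over $n$ i.i.d. examples, every predictor satisfies
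$$\text{expected loss}\le(1+a)\,\text{empirical loss}+O\Big(\frac{\beta\,\mathfrak R_n^2\log^3(2n)+c\Lambda/n}{a}\Big).\tag{10}$$

We embed $\mathcal K$ in a class that does not depend on the data. Put
$$e_j(y)=(|y|-2^{-j/2})_+^2,\qquad h_j(y)=y^2-e_j(y).$$
The function $h_j$ is nonnegative, vanishes at $0$, and is $2^{1-j/2}$-Lipschitz. Let $\mathcal F$ be the convex hull of the following functions of a triplet:

- $\langle D,A_t\rangle$ with $\|D\|_F\le1$;
- $\pm[h_j(v^\top x_t^+)-h_j(v^\top x_t^-)]$ with $|v|^2\le2^j$ and $0\le j\le J$.

By (7), for each $D\in\mathcal K$ the function $\langle D,A_t\rangle$ agrees on the training triplets with a member of $\mathcal F$. All members of $\mathcal F$ are bounded by $2$ in absolute value. The linear class has complexity at most $1/\sqrt n$. By the contraction inequality, each of the other $J+1$ classes has complexity at most $8/\sqrt n$. Hence $\mathfrak R_n(\mathcal F)\le\Lambda/\sqrt n$.

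**Lemma 7.** *In each outer iteration, conditionally on the past and with probability at least $1-2e^{-\Lambda}$,*
$$\|D\|_\pi^2\le2\|D\|_{\hat\pi}^2+\varepsilon\ \text{ for all }D\in2\rho\mathcal K,\qquad \|M_*-M\|_{\hat\pi}^2\le2\|M_*-M\|_\pi^2+\varepsilon .$$

*Proof.* Apply (10) to $2\rho\mathcal F$ with the loss $\kappa_ty^2$, taking $a=\beta=1$ and $c=4\rho$. The additive term is $O(\Lambda^{19}/b)\le\varepsilon$.

For the second claim, the variables $\kappa_t\langle M_*-M,A_t\rangle^2/\rho$ lie in $[0,1]$. Any such variable $\xi$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. Markov's inequality bounds the failure probability by $e^{-b\varepsilon/\rho}\le e^{-\Lambda}$. ∎

With probability at least $1-3Te^{-\Lambda/2}\ge1-\delta$, the conclusions of Lemmas 6 and 7 hold in all $T$ iterations. Fix one iteration and put
$$\bar p=\frac1N\sum_t|\varphi'(m_t)|\le B\,\mathcal L(M).$$
Then $\nabla\mathcal L(M)=\bar p\,G_0$ and
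$$\frac1N\sum_t\varphi''(m_t)\langle D,A_t\rangle^2=4\rho B\bar p\,\|D\|_\pi^2 .$$

Proposition 1 gives $e^{-B|v|}\le\varphi''(m+v)/\varphi''(m)\le e^{B|v|}$. We insert this in Taylor's formula and use
$$\int_0^1(1-y)e^{-ay}\,dy\ge\frac1{2+a}\quad(a\ge0),\qquad \int_0^1(1-y)e^{y}\,dy\le1 .$$
The remainder $\varphi(m+v)-\varphi(m)-\varphi'(m)v$ is then at least $\varphi''(m)v^2/(2+B|v|)$. When $B|v|\le1$, it is at most $\varphi''(m)v^2$.

Both $M_*-M$ and $Z-M$ lie in $2\rho\mathcal K$. The lower bound and Lemma 7 give
$$\mathcal L_*-\mathcal L(M)\ge\bar p\,\big[\langle G_0,M_*-M\rangle+\|M_*-M\|_\pi^2\big]\ge\bar p\,\big[f(M_*)-\varepsilon/2\big].$$
For $M^+=M+\theta(Z-M)$, the upper bound and Lemma 7 give
$$\mathcal L(M^+)-\mathcal L(M)\le\theta\bar p\,\big[\langle G_0,Z-M\rangle+\tfrac14\|Z-M\|_\pi^2\big]\le\theta\bar p\,\big[f(Z)+\varepsilon/4\big].$$
Combine these with Lemma 6 and $\bar p\,\varepsilon\le\gamma\mathcal L(M)$:
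$$\mathcal L(M^+)-\frac{\mathcal L_*}{1-\gamma}\le\big(1-\theta(1-\gamma)\big)\Big(\mathcal L(M)-\frac{\mathcal L_*}{1-\gamma}\Big).$$
The initial loss is $\ell(0)$, and $(1-\theta/2)^T\le e^{-\Lambda}\le\zeta$. This proves (5).

There are $T=\tilde O(B)$ outer iterations. Updating all margins $m_t$ from the factor of $Z$ costs $\tilde O(Ndk)$ per iteration. The bounds on columns, updates and time now follow from Lemmas 2 and 6 and $k=\tilde O(\sqrt{B/\gamma})$. All eigendecompositions have order $O(k)$, including those in Frequent Directions, which can be performed on Gram matrices. ∎

### E. Proof of Theorem 2

For each $j$ and each sign, apply (10) to the predictors $v^\top x^\pm$ with $|v|^2\le2^j$ and the loss $e_j$. Here $\beta=2$, $c=2^j$ and $\mathfrak R_N^2\le2^j/N$. Every $v$ satisfying (7) has zero empirical loss. Hence, simultaneously for all such $v$,
$$\mathbb E\,e_j(v^\top x^\pm)=\tilde O(2^J/N)=\tilde O\big(B/(\gamma N)\big).$$

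By Lemma 2, the final matrix $M$ lies in $\rho\mathcal K$. Write $M/\rho$ as a convex combination of generators of $\mathcal K$, and let $g\in\rho\mathcal F$ be the function corresponding to $M$. It agrees with $\langle M,\cdot\rangle$ on the training set. On a fresh triplet, their expected absolute difference is $\tilde O(B/(\gamma N))$. Since $\varphi$ is $AR$-Lipschitz,
$$\mathcal E(\bar M)\le\mathbb E\,\varphi(g)+\tilde O\big(ARB/(\gamma N)\big).$$

Now apply (10) to $\rho\mathcal F$ with the loss $\varphi$, taking $a=\gamma$, $\beta=ARB$ and $c=\ell(0)+2\rho AR$. The empirical loss of $g$ is $\mathcal L(\bar M)$, which gives the stated bound. The total failure probability is at most $(2J+3)e^{-\Lambda}\le\delta$. ∎

### F. Proof of Theorem 3

Every matrix $vv^\top-v'v'^\top$ arises from the triplet $(0,v',v)$. Let $\mathbf e_i$ be the coordinate vectors, and put $M^\circ=n^{-1/2}\sum_{i\le n}\mathbf e_i\mathbf e_i^\top\in\Omega$.

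It suffices to prove twice the stated gap for $N=2n^2$ in (a) and $N=n$ in (b). For larger $N$, repeat the list as often as possible and fill the remainder, which is less than half, with $A_t=0$.

(a) For each ordered pair $i,j\le n$, put $E_{ij}=(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)/2$. This has the required form, with $v,v'=(\mathbf e_i\pm\mathbf e_j)/2$. Let $m=M^\circ_{ij}\in[0,1]$. Since $|\ell'|$ is decreasing, the intermediate value theorem gives $a\in(0,1]$ with $a|\ell'(-am)|=|\ell'(m)|$. Include the two triplets with matrices $E_{ij}$ and $-aE_{ij}$.

Their total loss is $\psi(M_{ij})$, where $\psi(y)=\ell(y)+\ell(-ay)$. This function is convex, has $\psi'(m)=0$, and satisfies $\psi''\ge\ell''\ge1/10$ on $[-1,2]$. Therefore
$$\psi(y)-\psi(m)\ge\tfrac1{20}\min\{(y-m)^2,1\}.$$
If $M$ has rank at most $n/2$, its leading $n\times n$ block has at least $n/2$ zero eigenvalues. Thus $\sum_{i,j\le n}(M_{ij}-M^\circ_{ij})^2\ge1/2$, and
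$$\mathcal L(M)-\mathcal L(M^\circ)\ge\frac1{2n^2}\cdot\frac1{20}\cdot\frac12=\frac1{80n^2}.$$

(b) Take $A_t=\mathbf e_t\mathbf e_t^\top$ for $t\le n$. If $M\in\Omega$ has rank at most $n/4$, then $\operatorname{tr}M\le\sqrt n/2$. The loss is convex and decreasing, and $|\ell'|\ge1/2$ on $[0,1]$. Hence
$$\mathcal L(M)\ge\ell\Big(\frac1{2\sqrt n}\Big)\ge\ell\Big(\frac1{\sqrt n}\Big)+\frac1{4\sqrt n}=\mathcal L(M^\circ)+\frac1{4\sqrt n}.$$

In both cases $\mathcal L_*\le\mathcal L(M^\circ)$, which completes the proof. ∎
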